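\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A short convergence proof for inner approximations of the region of attraction of polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Korda, Henrion and Jones: for a polynomial dynamical system with a compact semialgebraic constraint set, their hierarchy of semidefinite programs approximates the region of attraction of an open semialgebraic target from inside, with volume error tending to zero. Trajectories must satisfy the constraint strictly, and the positive discount factors are arbitrary. The original argument uses a superposition principle for the Liouville equation and strong duality for infinite-dimensional linear programs. We replace both by one formula, a finite-horizon integral along a slowed-down flow, which gives nearly optimal dual solutions and is checked by a single differentiation. The theorems of Weierstrass and Putinar then finish the proof. The programs as originally printed contain a mismatch of domains, and the proof covers both natural corrections.
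\end{abstract}

\section{Introduction}
The region of attraction (ROA) of a target set consists here of the initial states whose trajectories enter the target, at some finite time, before violating the state constraint. Korda, Henrion and Jones~\cite{khj}, continuing the line of work begun in~\cite{roa}, approximate the ROA of a closed-loop polynomial system from inside by a hierarchy of semidefinite programs (SDPs). Their main convergence result~\cite[Theorem~2]{khj} makes three assertions under a compactness assumption. The primal and dual optimal values tend to the volume of the complement of the ROA, the dual polynomials tend in $L^1$ to the indicator function of this complement, and the inner approximations tend to the ROA in volume.

The proof in~\cite{khj} refers to the arguments of~\cite{inner,mci}, which have three stages. First, a superposition principle~\cite{ambrosio} represents an arbitrary measure solution of the Liouville equation by trajectories; this identifies the value of a linear program (LP) on measures. Second, weak-$*$ compactness and a duality theorem~\cite{anderson} show that the dual LP on functions has the same value. Third, dual solutions are approximated by polynomials with sum-of-squares (SOS) certificates. The first two stages serve only to show that good dual solutions exist. This note removes them by writing such solutions down:
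\begin{equation}\label{eq:formula}
v(x)=-N\int_0^N e^{-\beta t}h(\phi_t(x))\,dt,\qquad w=\max(0,1+v),\qquad N\to\infty.
\end{equation}
Here $\beta$ is a discount factor, $h\ge0$ is positive exactly on the target, and $\phi_t$ is the flow of the system slowed down so that it comes to rest on the boundary of the constraint set.

The closest earlier work is that of Schlosser and Korda~\cite[proof of Theorem~2]{attractor} on a related LP for global attractors. From it we take the plan of scaling a discounted integral along the flow, setting $w=\max(0,1+v)$ and concluding by weak duality. Their construction does not prove the theorem considered here, for two reasons, and our contribution is to remove both:
\begin{itemize}
\item Their integral runs over $[0,\infty)$. To differentiate it they assume that $\beta$ exceeds the Lipschitz constant of the vector field, and for the other values of $\beta$ they return to the measure-theoretic argument of~\cite{mci}. We stop at time $N$. The extra term has the favourable sign, so every $\beta>0$ is allowed and no estimate on the derivative of the flow is needed.
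\item Their LP has no boundary condition. Here we need $v\ge0$ on the boundary of the constraint set, even though a trajectory may touch or cross it and reach the target later. Slowing down the flow enforces this condition, and its effect on the differential inequality again has the favourable sign. No regularity of the boundary is needed.
\end{itemize}

The separate ingredients are familiar. Integrals along trajectories go back to the converse Lyapunov theory of Massera~\cite{massera} and Zubov~\cite{zubov}; see~\cite[Section~4.7]{khalil} for finite horizons and~\cite{meng} for state constraints. Rescaling a vector field to change its clock is classical. Xue et al.~\cite{xue} derive the same differential inequality as a sufficient condition for reaching the target, after freezing the dynamics on the boundary with an indicator function; our slowed-down flow is a differentiable version of theirs. Jones and Peet~\cite{jones} prove volume convergence of a different SOS hierarchy, for exponentially stable equilibria, by establishing Lipschitz bounds on a converse Lyapunov function and mollifying it. Formula~(\ref{eq:formula}) requires no smoothing.

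Section~\ref{sec:problem} recalls the hierarchy; Section~\ref{sec:occ} bounds its values from below; Section~\ref{sec:cert} verifies~(\ref{eq:formula}); and Section~\ref{sec:inner} states and proves the theorem. The proof does not use the appendices. Appendix~A covers sets given by several inequalities. Appendix~B concerns the other theorem of~\cite{khj}, on outer approximations, which fails as printed and holds once its constraint and target sets are taken closed.

\subsection{Notation}
The indicator function of a set $A$ is $\mathbb{I}_A$ and its Lebesgue measure is $\vol A$. By $M(A)$ we mean the finite nonnegative Borel measures supported in the closed set $A$. The spaces of continuous and continuously differentiable functions on $\R^n$ are $C(\R^n)$ and $C^1(\R^n)$.

\section{Problem description}\label{sec:problem}
Let $\bar f$ be any polynomial vector field on $\R^n$, for instance a closed-loop one, and let $x(t\mid x_0)$ be the solution of
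\[
\dot x=\bar f(x),\qquad x(0)=x_0.
\]
Two polynomials $g_X$ and $g_T$ define the constraint and target sets
\[
X:=\{g_X>0\},\qquad X_T:=\{g_T>0\}\subset X.
\]
Our only hypothesis is the one made in~\cite{khj}.
\begin{assumption}\label{as:compact}
$\bar X:=\{g_X\ge0\}$ is a compact subset of $\R^n$.
\end{assumption}
We also need the compact sets
\[
X_T^c:=\{g_X\ge0,\ -g_T\ge0\}=\bar X\setminus X_T,\qquad
X_\partial:=\{g_X\ge0,\ -g_X\ge0\}=\bar X\setminus X.
\]
As the zero set of a nonzero polynomial, $X_\partial$ has volume zero. The ROA, written $X_0^{\mathrm{cl}}$ in~\cite{khj}, is
\[
X_0:=\{x_0\in X:\ \exists\,t\ge0\ \text{with}\ x(t\mid x_0)\in X_T\ \text{and}\ x(s\mid x_0)\in X\ \forall\,s\in[0,t]\},
\]
and its complement is $X_0^c:=X\setminus X_0$.

\subsection{Linear programs}
Fix discount factors $\beta_1,\ldots,\beta_{n_\beta}>0$, put
\[
\mathcal{L}_iv:=\beta_iv-\nabla v\cdot\bar f,
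\]
and let $Y$ be either $\bar X$ or $X_T^c$. The primal LP is
\begin{equation}\label{eq:primal}
\begin{array}{cll}
\sup & \int 1\,d\mu_0\\[1mm]
\mathrm{s.t.} & \int v\,d\mu_0=\int\mathcal{L}_iv\,d\mu^i+\int v\,d\mu_T^i & \forall\,v\in C^1(\R^n),\ i=1,\ldots,n_\beta,\\[1mm]
& \int w\,d\mu_0+\int w\,d\hat\mu_0=\int_Y w\,dx & \forall\,w\in C(\R^n),
\end{array}
\end{equation}
with unknowns $\mu_0,\hat\mu_0\in M(Y)$, $\mu^i\in M(X_T^c)$ and $\mu_T^i\in M(X_\partial)$. The dual LP is
\begin{equation}\label{eq:dual}
\begin{array}{cll}
\inf & \int_Y w\,dx\\[1mm]
\mathrm{s.t.} & \mathcal{L}_iv_i\ge0 & \text{on } X_T^c,\ i=1,\ldots,n_\beta,\\[1mm]
& v_i\ge0 & \text{on } X_\partial,\ i=1,\ldots,n_\beta,\\[1mm]
& w-1-\sum_i v_i\ge0 & \text{on } Y,\\[1mm]
& w\ge0 & \text{on } Y,
\end{array}
\end{equation}
with unknowns $v_i\in C^1(\R^n)$ and $w\in C(\R^n)$.

\begin{remark}\label{rem:Y}
As printed in~\cite{khj}, $w$ is integrated over $X$ but constrained only on $X_T^c$. Correspondingly, two measures supported in $X_T^c$ must add up to the Lebesgue measure on $X$. If $X_T\neq\emptyset$, this makes the primal infeasible and the dual unbounded, so the two domains have to be matched. The set $Y$ covers both ways of doing so. With $Y=\bar X$ we obtain the conclusions of~\cite[Theorem~2]{khj} exactly as stated there. With $Y=X_T^c$ the LPs do not involve the points of the target, which belong to the ROA anyway, and the conclusions concern the remaining points.
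\end{remark}

\subsection{Finite-dimensional relaxations}
Each of $\bar X$, $X_T^c$ and $X_\partial$ was defined in the form $S=\{g_1\ge0,\ldots,g_r\ge0\}$ with $g_1=g_X$. Let $Q_k(S)$ be the set of polynomials $s_0+\sum_js_jg_j$ in which the $s_j$ are SOS and each summand has degree at most $2k$.

In the dual relaxation of order $k$, the unknowns of~(\ref{eq:dual}) are polynomials of degree at most $2k$, and each constraint ``$q\ge0$ on $S$'' becomes $q\in Q_k(S)$. In the primal relaxation, each measure in $M(S)$ becomes a linear functional on the polynomials of degree at most $2k$ that is nonnegative on $Q_k(S)$; equivalently, its moment and localizing matrices are positive semidefinite. The equalities of~(\ref{eq:primal}) are kept for the polynomial test functions for which all terms are defined. We call the optimal values $d_k$ and $p_k$, respectively.

Weak duality $p_k\le d_k$ holds because, with the functionals still written as integrals, feasible points of the two relaxations satisfy
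\[
\int_Yw\,dx\ \ge\ \int w\,d\mu_0\ \ge\ \int1\,d\mu_0+\sum_i\Big(\int\mathcal{L}_iv_i\,d\mu^i+\int v_i\,d\mu_T^i\Big)\ \ge\ \int1\,d\mu_0.
\]

Besides basic facts on integration and on ordinary differential equations, we use two classical theorems, both of which the original proof also needs.
\begin{description}
\item[Weierstrass] \cite[Chapter~II, \S4]{courant}. On a compact set, a function in $C(\R^n)$ is a uniform limit of polynomials. For a function in $C^1(\R^n)$, the gradients can be made to converge uniformly as well.
\item[Putinar] \cite{putinar}, \cite[Theorem~2.14]{lasserre}. If $\{g_1\ge0\}$ is compact, a polynomial that is strictly positive on $S=\{g_1\ge0,\ldots,g_r\ge0\}$ lies in $Q_k(S)$ for all large $k$.
\end{description}

\section{Occupation measures}\label{sec:occ}
This section proves the easy half of the theorem by the usual computation, as in~\cite{khj}. The only measures needed are those generated by actual trajectories.

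For $x_0\in X$ let $\tau=\tau(x_0)\in(0,\infty]$ be the first time at which $x(t\mid x_0)$ leaves $X$. Since $X$ is bounded, the solution exists on $[0,\tau)$, and if $\tau<\infty$ it reaches $X_\partial$ at time $\tau$. By continuous dependence on $x_0$, the set $X_0$ is open and $\tau$ is lower semicontinuous, so everything below is measurable.

\begin{lemma}\label{lem:lower}
Every feasible point of~(\ref{eq:dual}) satisfies $v_i\ge0$ on $X_0^c$ for all $i$, and $w\ge\mathbb{I}_{X_0^c}$ on $Y$. Moreover, $p_k\ge\vol X_0^c$ for all $k$.
\end{lemma}
\begin{proof}
Let $x_0\in X_0^c$, so that $x(t\mid x_0)\in X_T^c$ for $t<\tau$. For $v\in C^1(\R^n)$, integrating the derivative of $e^{-\beta_it}v(x(t\mid x_0))$ gives
\begin{equation}\label{eq:ftc}
v(x_0)=\int_0^{\tau}e^{-\beta_it}\,\mathcal{L}_iv(x(t\mid x_0))\,dt+e^{-\beta_i\tau}v(x(\tau\mid x_0)).
\end{equation}
If $\tau=\infty$ the last term is read as zero, which is correct because $v$ is bounded on $X$. For a feasible $v_i$ both terms on the right are nonnegative. Hence $v_i\ge0$ on $X_0^c$, and the last two constraints of~(\ref{eq:dual}) give $w\ge\mathbb{I}_{X_0^c}$ on $Y$.

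Now let $\mu_0$ and $\hat\mu_0$ be the Lebesgue measures on $X_0^c$ and $Y\setminus X_0^c$, and set
\begin{align*}
\mu^i(A)&:=\int_{X_0^c}\int_0^{\tau}e^{-\beta_it}\,\mathbb{I}_A(x(t\mid x_0))\,dt\,dx_0,\\
\mu_T^i(A)&:=\int_{X_0^c}e^{-\beta_i\tau}\,\mathbb{I}_A(x(\tau\mid x_0))\,dx_0.
\end{align*}
These measures have the required supports, and the integral of~(\ref{eq:ftc}) over $X_0^c$ is the first constraint of~(\ref{eq:primal}). They are therefore feasible in~(\ref{eq:primal}), and so in each of its relaxations, with objective value $\vol X_0^c$.
\end{proof}

\section{Certificate construction}\label{sec:cert}
This section contains the step that replaces superposition and strong duality. Put
\[
\rho:=c\,\max(g_X,0)^2,\qquad h:=\max(g_T,0)^2,
\]
with $c>0$ so small that $\rho\le1$. These nonnegative $C^1$ functions are positive exactly on $X$ and on $X_T$, respectively. The vector field $\rho\bar f$ is $C^1$ with compact support, so its flow $\phi_t(x)$ is defined and $C^1$ on $\R\times\R^n$~\cite[Chapter~V]{hartman}.

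All points outside $X$ are equilibria of $\rho\bar f$. By uniqueness, an orbit of $\phi$ that starts in $X$ never reaches one of them. Inside $X$, the fields $\bar f$ and $\rho\bar f$ differ by a positive factor and so have the same oriented orbits.\footnote{Explicitly, for $x_0\in X$ and $t\ge0$ we have $\phi_t(x_0)=x(s\mid x_0)$ with $s=\int_0^t\rho(\phi_r(x_0))\,dr<\tau(x_0)$. Every $s\in[0,\tau(x_0))$ occurs, at the finite time $t=\int_0^s dr/\rho(x(r\mid x_0))$.} Consequently, for all $x\in\R^n$,
\begin{equation}\label{eq:roa}
x\in X_0\quad\Longleftrightarrow\quad h(\phi_t(x))>0\ \text{ for some } t\ge0.
\end{equation}

\begin{lemma}\label{lem:cert}
For any $\beta>0$, the functions
\[
\psi_N(x):=\int_0^Ne^{-\beta t}h(\phi_t(x))\,dt,\qquad N=1,2,\ldots,
\]
are nonnegative, belong to $C^1(\R^n)$ and satisfy:
\begin{enumerate}
\item[(a)] $\psi_N=0$ outside $X_0$, and $N\psi_N\to\infty$ at every point of $X_0$;
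\item[(b)] $\nabla\psi_N\cdot\bar f\ge\beta\psi_N$ on $X_T^c$.
\end{enumerate}
\end{lemma}
\begin{proof}
The integrand is nonnegative and $C^1$, and the interval is compact. So $\psi_N$ is nonnegative, $C^1$ and nondecreasing in $N$, and (a) follows from~(\ref{eq:roa}). For (b), differentiate
\[
\psi_N(\phi_s(x))=e^{\beta s}\int_s^{N+s}e^{-\beta t}h(\phi_t(x))\,dt
\]
at $s=0$ to obtain
\[
\rho\,\nabla\psi_N\cdot\bar f=\beta\psi_N+e^{-\beta N}\,h\circ\phi_N-h.
\]
On $X\setminus X_T$ we have $h=0$ and $0<\rho\le1$, whence $\nabla\psi_N\cdot\bar f\ge\beta\psi_N/\rho\ge\beta\psi_N$. At a point of $X_\partial$, the function $\psi_N$ attains its global minimum $0$ by (a). Its gradient vanishes there, and both sides of (b) are zero.
\end{proof}

\section{Inner approximations}\label{sec:inner}
Let $(v_1^k,\ldots,v_{n_\beta}^k,w_k)$ be optimal in the dual relaxation of order $k$. It is enough that these points be feasible with $\int_Yw_k\,dx-d_k\to0$, so attainment of $d_k$ is not required. The inner approximation of order $k$ is
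\[
X_{0k}^{\mathcal I}:=\Big\{x\in X:\ \sum_iv_i^k(x)<0\Big\}.
\]

\begin{theorem}[{\cite[Theorem~2]{khj}}]\label{thm:main}
Under Assumption~\ref{as:compact}, for any polynomial $\bar f$, any $\beta_1,\ldots,\beta_{n_\beta}>0$ and either choice of $Y$, the following hold as $k\to\infty$:
\begin{itemize}
\item Both $p_k$ and $d_k$ tend to $\vol X_0^c$.
\item The polynomials $w_k$ tend to $\mathbb{I}_{X_0^c}$ in $L^1(Y)$.
\item $X_{0k}^{\mathcal I}\subset X_0$ for all $k$, and $\vol\big((X_0\cap Y)\setminus X_{0k}^{\mathcal I}\big)\to0$.
\end{itemize}
Thus $X_{0k}^{\mathcal I}$ tends to $X_0$ in volume if $Y=\bar X$, and $X_{0k}^{\mathcal I}\cup X_T$ does so if $Y=X_T^c$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:cert} with $\beta=\beta_1$ and set
\[
v_1:=-N\psi_N,\qquad v_2=\cdots=v_{n_\beta}:=0,\qquad w:=\max(0,1-N\psi_N).
\]
This point is feasible in~(\ref{eq:dual}): the first constraint follows from (b), the second from (a), and the last two from the choice of $w$. Also $0\le w\le1$, and by (a) $w\to1-\mathbb{I}_{X_0}$ pointwise as $N\to\infty$. Given $\varepsilon>0$, dominated convergence and $\vol X_\partial=0$ let us fix $N$ with $\int_Yw\,dx\le\vol X_0^c+\varepsilon$.

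Replace $(v_1,w)$ by $(v_1+\varepsilon,w+2\varepsilon)$. Since $\mathcal{L}_1\varepsilon=\beta_1\varepsilon>0$, the four inequalities involving $v_1$ or $w$ become strict on their compact domains. By Weierstrass's theorem they are also satisfied strictly by some polynomials $(\tilde v_1,\tilde w)$ with $\tilde w\le w+3\varepsilon$ on $\bar X$. By Putinar's theorem, $(\tilde v_1,0,\ldots,0,\tilde w)$ is then feasible in the dual relaxation for all large $k$. For these $k$, Lemma~\ref{lem:lower} and weak duality give
\[
\vol X_0^c\ \le\ p_k\ \le\ d_k\ \le\ \vol X_0^c+\varepsilon+3\varepsilon\vol Y,
\]
which proves the first assertion.

By Lemma~\ref{lem:lower}, $X_{0k}^{\mathcal I}\subset X_0$ and $w_k-\mathbb{I}_{X_0^c}\ge0$ on $Y$. On $(X_0\cap Y)\setminus X_{0k}^{\mathcal I}$ this difference equals $w_k\ge1+\sum_iv_i^k\ge1$. Therefore
\[
\vol\big((X_0\cap Y)\setminus X_{0k}^{\mathcal I}\big)\ \le\ \|w_k-\mathbb{I}_{X_0^c}\|_{L^1(Y)}\ =\ \int_Yw_k\,dx-\vol X_0^c\ \longrightarrow\ 0,
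\]
which proves the other two.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{as:compact}, convergence of the inner approximations of~\cite{khj} follows from two explicit constructions: the occupation measures of the complement of the ROA in the primal, and formula~(\ref{eq:formula}) in the dual. Their objective values meet in the limit. The value of the infinite-dimensional LPs and the absence of a duality gap, on which the original proof is built, thus come out as by-products. Like the original proof, ours gives no rate of convergence.

\section*{Appendix A}
As in~\cite[Appendix~A]{khj}, let $X=\{g_X^j>0\ \forall j\}$ and $X_T=\{g_T^j>0\ \forall j\}\subset X$ be given by finitely many nonzero polynomials, with $\bar X=\{g_X^j\ge0\ \forall j\}$ compact. Then $X_\partial=\bar X\setminus X$ and $X_T^c=\bar X\setminus X_T$ are finite unions of compact basic semialgebraic pieces. The dual constraints are imposed on each piece, and the measures are split accordingly. So that Putinar's theorem applies, we assume that $\{g_X^1\ge0\}$ is compact, which a redundant ball constraint ensures. With
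\[
\rho:=c\prod_j\max(g_X^j,0)^2,\qquad h:=\prod_j\max(g_T^j,0)^2,
\]
both lemmas and Theorem~\ref{thm:main} hold with the same proofs.

\section*{Appendix B}
For completeness we treat~\cite[Theorem~1]{khj}, whose proof is only indicated there. It concerns the polynomial control system $\dot x=F(x,u):=f(x)+G(x)u$ with $u\in U:=[0,\bar u]^m$, and a discount factor $\beta>0$. Let $G_i$ be the columns of $G$ and let $\bar X_T:=\{g_X\ge0,\ g_T\ge0\}$. The SOS relaxations are formed as in Section~\ref{sec:problem} from the LP
\begin{equation}\label{eq:outer}
\begin{array}{cll}
\inf & \int_Xv\,dx\\[1mm]
\mathrm{s.t.} & \nabla v\cdot f+\bar u\sum_iq_i\le\beta v & \text{on }\bar X,\\[1mm]
& q_i\ge\nabla v\cdot G_i,\quad q_i\ge0 & \text{on }\bar X,\ i=1,\ldots,m,\\[1mm]
& v\ge-1 \ \text{ on }\bar X,\qquad v\ge1 \ \text{ on }\bar X_T.
\end{array}
\end{equation}
Let $v_k$ be optimal at order $k$, or feasible with optimality gap tending to zero, and put $X_{0k}^{\mathcal O}:=\{x\in X: v_k(x)>0\}$.

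Give a trajectory that stays in $X$ and stops at time $\tau$ the payoff $e^{-\beta\tau}$ if it ends in $X_T$, the payoff $-e^{-\beta\tau}$ if it ends elsewhere, and $0$ if $\tau=\infty$. Let $V(x)$ be the supremum of the payoffs from $x$. The assertion of~\cite{khj} is that $\bigcap_{i\le k}X_{0i}^{\mathcal O}$ contains the ROA of the control system, and that the volume of its part outside $\{V\ge0\}$ tends to zero.

With the open sets $X$ and $X_T$, the second claim can fail. Take $\dot x=1$, $g_X=x^2(1-x^2)$ and $g_T=x(1-x)$. On $(-1,0)$ we have $V(x)=-e^{\beta x}<0$. However, any feasible polynomial has $v'\le\beta v$ on $[-1,0]$ and $v(0)\ge1$, so it is positive on $(-1,0)$. We therefore define $\bar V$ in the same way as $V$, with $\bar X$ and $\bar X_T$ in place of $X$ and $X_T$.

\begin{theorem}
Under Assumption~\ref{as:compact}, each $X_{0k}^{\mathcal O}$ contains the ROA of the control system, $v_k\to\bar V$ in $L^1(X)$, and $\vol(X_{0k}^{\mathcal O}\setminus\{\bar V\ge0\})\to0$.
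\end{theorem}
The statements on running intersections follow at once. The proof uses Krylov's method of shaking the coefficients~\cite{krylov}.

\medskip
\begin{proof}
If $v$ is feasible in~(\ref{eq:outer}), then $e^{-\beta t}v(x(t))$ is nonincreasing along trajectories in $\bar X$. With the last line of~(\ref{eq:outer}) this gives $v\ge\bar V$ on $\bar X$. Since $\bar V>0$ on the ROA, the inclusion follows.

For $\varepsilon\in[0,1]$ write $A^\varepsilon$ for the closed $\varepsilon$-neighbourhood of $A$. Define $V_\varepsilon:\bar X^\varepsilon\to[-1,1]$ like $\bar V$, using the sets $\bar X^\varepsilon$ and $\bar X_T^\varepsilon$ and the dynamics $\dot y=F(y,u)+b$ with an additional measurable input $|b(t)|\le\varepsilon$. Thus $V_0=\bar V$. We claim that
\begin{equation}\label{eq:usc}
\varepsilon_j\to\varepsilon,\quad \bar X^{\varepsilon_j}\ni x_j\to x\quad\Longrightarrow\quad\limsup_jV_{\varepsilon_j}(x_j)\le V_\varepsilon(x).
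\end{equation}
Take $1/j$-optimal trajectories $y_j$ with stopping times $\tau_j$. After $\tau_j$, extend $y_j$ by a constant and its inputs by zero. The $y_j$ are uniformly bounded and uniformly Lipschitz. Along a subsequence realizing the upper limit, we may thus assume that $\tau_j\to\tau\in[0,\infty]$, that $y_j\to y$ locally uniformly, and that the inputs converge weakly-$*$ in $L^\infty$. The dynamics are affine in the inputs, whose constraint sets are compact and convex, so $y$ is admissible for $V_\varepsilon(x)$ up to time $\tau$. If $\tau=\infty$, the payoffs tend to $0$, the payoff of $y$. If $\tau<\infty$, then $y_j(\tau_j)\to y(\tau)$, and $y$ ends in its closed target whenever infinitely many $y_j$ end in theirs. This proves~(\ref{eq:usc}). In particular $V_\varepsilon$ is upper semicontinuous, hence measurable; we extend it by $-1$ to $\R^n$.

Let $L\ge1$ be a Lipschitz constant on $\bar X^1$ for all $F(\cdot,u)$, $u\in U$. For $\varepsilon>0$ take a smooth probability density $\eta_\varepsilon$ supported in $|z|\le\varepsilon/(2L)$ and define the smooth function
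\[
v^\varepsilon(x):=\int V_\varepsilon(x+z)\,\eta_\varepsilon(z)\,dz.
\]
It takes values in $[-1,1]$ and equals $1$ on $\bar X_T$. Let $x(\cdot)$ start in $\bar X$ and be driven by a constant $u\in U$. While it stays in $\bar X^{\varepsilon/2}$, each translate $x(\cdot)+z$ with $|z|\le\varepsilon/(2L)$ is admissible for $V_\varepsilon$. Concatenating trajectories gives
\[
V_\varepsilon(x(0)+z)\ge e^{-\beta t}\,V_\varepsilon(x(t)+z)
\]
for small $t\ge0$. Averaging in $z$ and differentiating at $t=0$, we get $\nabla v^\varepsilon\cdot F\le\beta v^\varepsilon$ on $\bar X\times U$. Hence $v^\varepsilon$ and $q_i:=\max(0,\nabla v^\varepsilon\cdot G_i)$ are feasible in~(\ref{eq:outer}). By~(\ref{eq:usc}), $\limsup_{\varepsilon\to0}v^\varepsilon\le\bar V$ on $\bar X$. As $v^\varepsilon\ge\bar V$, dominated convergence gives $\int_Xv^\varepsilon\,dx\to\int_X\bar V\,dx$.

Adding a small $\theta>0$ to $v^\varepsilon$ and $\beta\theta/(1+m\bar u)$ to each $q_i$ makes all the inequalities strict. The theorems of Weierstrass and Putinar then give $\int_Xv_k\,dx\to\int_X\bar V\,dx$, as in the proof of Theorem~\ref{thm:main}. Since $v_k\ge\bar V$, this is convergence in $L^1(X)$. Finally, for $a>0$,
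\[
\vol(X_{0k}^{\mathcal O}\setminus\{\bar V\ge0\})\le\vol\{x\in X:-a<\bar V(x)<0\}+\frac1a\|v_k-\bar V\|_{L^1(X)}.
\]
Let $k\to\infty$ and then $a\to0$.
\end{proof}

\end{document}
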